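# Screening Is Not Free: Tight Output Privacy of Differentially Private Robust ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private robust ADMM (PR-ADMM) perturbs every message with Gaussian noise of decaying variance and screens neighbors with a threshold. Its privacy analysis charges nothing for the threshold, which only reads noisy messages. We ask whether the threshold is also free for the N final models that the algorithm outputs, and show that it can cost a factor of order N. We first bound the worst-case output privacy loss of the unscreened algorithm, over all convex objectives, by a semidefinite program. For regular networks with constant noise, the program is tight within a factor of 3 at every horizon. We then prove that, with constant noise or iteration-based decay, the loss on a regular network is asymptotically exactly 1/N of the composition bound. We determine how many rounds this gain takes on expanders and on rings. In contrast, with any finite threshold, the worst-case loss on an n-regular network is asymptotically at least 2n/(2n+1) of the composition bound. Periodic decay also limits the gain to a constant.**

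***Index Terms*—differential privacy, ADMM, decentralized optimization, privacy amplification**

## I. Introduction

Decentralized ADMM lets agents train a common model by exchanging local models with their neighbors [2]. Since these messages depend on sensitive records, private variants perturb them and account for the leakage round by round [3], [4]. In [1], Ding et al. proposed PR-ADMM, which limits the damage done by the noise in two ways. The variance decays, either periodically or at every iteration. In addition, following Li et al. [5], an agent replaces a neighbor's message by its own once their accumulated deviation exceeds a threshold U.

The guarantee in [1] protects the whole transcript, and it is the same for every U. However, a user of the trained models sees only the last round. Against such a user, a record might be protected by the noise of all N agents. It is natural to ask whether this protection exists, and whether the threshold and the decay schemes preserve it.

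Several works have studied hidden iterates. Feldman et al. [7] introduced amplification by iteration, and Altschuler and Talwar [8] obtained tight bounds for noisy gradient descent on bounded domains. In [9], Cyffers et al. treated an ADMM whose state is passed along a random walk. In [10], Chan et al. treated gradient ADMM with smooth losses and one user per iteration. For synchronous gossip, amplification was studied in [11], [12], and Koskela and Kulkarni [13] gave conditions for a gain of N against a single observing node. However, as [13] points out, the adaptive guarantees of [12], [13] need not cover gradients evaluated at hidden states. In PR-ADMM, every agent applies a nonlinear map to a hidden state in every round. We know of no tight analysis of this situation, or of the privacy cost of screening.

In this paper, we give both for arbitrary convex objectives, without smoothness, strong convexity, bounded domains or small steps. Our contributions are as follows.

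- We give a semidefinite privacy accountant that is valid for any set of observed messages. For the output on regular networks with constant noise, it is tight within a factor of 3 (Theorems 1 and 2).
- We show that the unscreened output is protected by the pooled noise of all agents, with the exact leading constant on every connected network (Theorem 3).
- We find the order of the loss at finite horizons K. In units of the one-round loss, it is $K/N+\ln K$ on expanders and $K/N+K/\sqrt{\ln N+K/N^2}$ on rings with $K\ge N^2$ (Theorems 4 and 5).
- We prove that every finite threshold removes this gain in the worst case, and that periodic decay does so too (Theorems 6 and 7).

We borrow several ideas. Shifting the noise to couple two runs comes from [7], [8]. Multipliers for convexity constraints and Gram-matrix programs come from [14], [15]. The nested-subspace step in Theorem 1 is a finite-dimensional form of Arveson's distance argument [16], in the indefinite-metric style of [17].

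Section II describes the setting, and Section III develops the accountant. Section IV analyzes the unscreened algorithm. Section V treats the threshold and periodic decay, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\mathbf i=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## II. Problem Setting and Preliminaries

### A. Problem Setting

Consider a connected undirected network of $N\ge2$ agents. Agent $j$ has neighbors $\mathcal V_j$, degree $n_j$, and a closed proper convex objective $f_j$ on $\mathbb R^d$. From $\tilde x^0=\alpha^0=0$, PR-ADMM performs, for $k=1,\dots,K$,

$$x_j^k=\arg\min_x\ f_j(x)+\langle\alpha_j^{k-1},x\rangle+\eta\sum_{l\in\mathcal V_j}\Big|x-\frac{\tilde x_j^{k-1}+\tilde x_l^{k-1}}2\Big|^2,\tag{1}$$

$$\tilde x_j^k=x_j^k+\xi_j^k,\qquad \alpha_j^k=\alpha_j^{k-1}+\eta\sum_{l\in\mathcal V_j}(\tilde x_j^k-\tilde x_l^k),\tag{2}$$

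with independent $\xi_j^k\sim\mathcal N(0,\sigma_{j,k}^2I)$. The output is $\tilde x^K$. As in Algorithm 1 of [1], the link $\{j,l\}$ is *flagged* once $\sum_{t<k}|\tilde x_j^t-\tilde x_l^t|>U$, and then $\tilde x_j^{k-1}$ replaces $\tilde x_l^{k-1}$ in (1). Besides constant noise, we consider the two schemes of [1]:

- *Periodic decay:* $\sigma_{j,k}^2=\sigma_{j,1}^2R_P^{\lfloor(k-1)/K_p\rfloor}$, where $0<R_P<1$.
- *Iteration-based decay:* $\sigma_{j,k}^2=\sigma_{j,1}^2/(R_Tk(k-1))$ for $k\ge2$.

The setting is *homogeneous* if all agents have the same degree $n$ and the same schedule $\sigma_k$.

Fix the agent $i$ that holds the protected record. Two instances are *adjacent* if they differ only in that $f_i=g+\ell/|D_i|$ and $f_i'=g+\ell'/|D_i|$. Here $g$ is closed proper convex, $\ell,\ell'$ are convex and $V$-Lipschitz, and $|D_i|$ is the size of the local dataset. Put

$$G=\frac{V}{\eta|D_i|},\qquad\Delta=\frac G{n_i},\qquad s_{j,k}=n_j\sigma_{j,k},\qquad \Sigma_k=\sum_js_{j,k}^2 .$$

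### B. Preliminaries

*1) Proximal Form:* For vectors indexed by agents, we use the inner product $\langle x,y\rangle_n=\sum_jn_j\langle x_j,y_j\rangle$ and its norm $\|\cdot\|$. Let $L_-$ be the graph Laplacian, $\Lambda=\frac12\operatorname{diag}(n_j)^{-1}L_-$ and $W=I-\Lambda$. Both $\Lambda$ and $W$ are self-adjoint with spectrum in $[0,1]$. We write $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle_n$, likewise $\|x\|_W^2$, and let $\gamma$ be the least nonzero eigenvalue of $\Lambda$.

Without flags, (1) reads

$$x_j^k=\operatorname{prox}_{f_j/(2\eta n_j)}(v_j^k),\qquad v^k=(\mathcal T\tilde x)^k:=W\tilde x^{k-1}-\Lambda\sum_{t<k}\tilde x^t.\tag{3}$$

When all links are flagged, (3) holds with $I$ in place of $W$. For runs on adjacent instances, let $e=x^k-x'^k$. Monotonicity of subgradients gives

$$\langle e_j,\;v_j^k-v_j'^k-e_j\rangle\ge-\Delta|e_j|\,\mathbf 1_{j=i}.\tag{4}$$

*2) Differential Privacy:* A release is $\rho$-zCDP [6] if, for adjacent instances, its Rényi divergence of every order $\beta>1$ is at most $\beta\rho$. Its Kullback–Leibler (KL) divergence is then at most $\rho$.

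**Definition 1.** *Let $\rho_U$ be the least $\rho$ such that $\tilde x^K$ is $\rho$-zCDP for all adjacent instances in all dimensions. The unscreened algorithm corresponds to $U=\infty$.*

We compare $\rho_U$ with

$$\rho_{\rm comp}=\frac{G^2}2\sum_{k=1}^K\frac1{s_{i,k}^2},\qquad\rho_{\rm pool}=\frac{G^2}2\sum_{k=1}^K\frac1{\Sigma_k}.$$

By (4), each round has sensitivity $\Delta$ given the earlier messages, so $\rho_U\le\rho_{\rm comp}$ for every $U$. This is the accounting of [1], with the factor $1/|D_i|$ retained. In the homogeneous setting, $\rho_{\rm pool}=\rho_{\rm comp}/N$.

The following form of adaptive composition is known [18].

**Lemma 1.** *Let $\xi'^k=\xi^k-u^k$, where $u^k$ is a function of $\xi^1,\dots,\xi^{k-1}$ and $\sum_{j,k}|u_j^k|^2/\sigma_{j,k}^2\le2\rho$ always. Then $D_\beta(\xi'\|\xi)\le\beta\rho$.*

*Proof.* The map $\xi\mapsto\xi'$ is a triangular bijection. In standardized coordinates $\zeta$, the likelihood ratio is therefore $Z=\exp\sum_k(\langle h_k,\zeta_k\rangle-|h_k|^2/2)$, with $h$ predictable and $\sum|h_k|^2\le2\rho$. Now $Z^\beta$ is a mean-one exponential martingale times $\exp(\beta(\beta-1)\sum|h_k|^2/2)$. Hence $\mathbb EZ^\beta\le e^{\beta(\beta-1)\rho}$. □

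## III. A Tight Privacy Accountant

In this section, we reduce privacy to a deterministic problem that runs backward in time. Throughout, *step* $m$ is paired with *round* $k=K+1-m$. Let $O$ be the set of observed pairs $(j,k)$. Except in Theorem 1, $O$ is the last round.

**Definition 2 (Probe).** *A strand of length $\tau\le K$ is a sequence $q^1,\dots,q^\tau\in\mathbb R^N$. Set $q^0=0$ and $\psi^m=\sum_{l\le m}q^l$. For $m\le\tau$, put*

$$a_j^m=\begin{cases}q_j^m,&(j,k)\in O,\\ (Wq^{m-1}-\Lambda\psi^{m-1})_j,&\text{otherwise},\end{cases}\tag{5}$$

*and put $q^m=a^m=0$ for $m>\tau$. A probe is a finite list of strands, so that $q_j^m$ and $a_j^m$ are vectors with one coordinate per strand. Its surplus, signal and cost are*

$$P_j^m=\langle q_j^m,a_j^m-q_j^m\rangle,\qquad S=\sum_m|q_i^m|,\qquad A=\sum_{j,m}s_{j,k}^2|a_j^m|^2 .$$

*A probe is admissible if all $P_j^m\ge0$, and complete if all strands have length $K$. Its value is $G^2S^2/(2A)$. Let $\hat\rho$ be the supremum of the values of nonzero admissible probes.*

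Admissibility implies $|q_j^m|\le|a_j^m|$, so $\hat\rho\le\rho_{\rm comp}$. Joining two lists adds the quantities $P_j^m$, $A$ and $|q_i^m|^2$. These quantities are linear in $K$ Gram matrices, one for each length, so $\hat\rho$ is computed by a semidefinite program. A complex strand will stand for the pair of its real and imaginary parts.

**Theorem 1.** *If $U=\infty$, then for every $O$ the messages $(\tilde x_j^k)_{(j,k)\in O}$ are $\hat\rho$-zCDP.*

*Proof.* Fix $\Gamma>2\hat\rho/G^2$. We obtain multipliers, turn them into a causal rule, and use this rule to shift the noise.

*Step 1: Multipliers.* Write $X_m=|q_i^m|^2$. The vectors $X$ of admissible probes with $A\le1$ form a bounded convex set. Let $\Theta=\{\theta>0:\sum_m1/\theta_m\le\Gamma\}$. On the closure of that set,

$$\inf_{\theta\in\Theta}\theta\cdot X=\Big(\sum_m\sqrt{X_m}\Big)^2\Big/\Gamma\le\frac{2\hat\rho}{G^2\Gamma}<1.$$

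By the minimax theorem, some $\theta\in\Theta$ satisfies $\theta\cdot X<A$ for all nonzero admissible probes.

Now consider the vectors $(\theta\cdot X-A,(P_j^m))$ of all probes with $\sum|q_j^m|^2=1$. They form the convex hull of a compact set, and this hull misses the nonnegative orthant. Some linear functional with nonnegative coefficients is therefore negative on it. By compactness, its coefficients can be taken positive. This gives $w_{j,m}>0$ with

$$A-\theta\cdot X-\sum_{j,m}w_{j,m}P_j^m>0\quad\text{for every nonzero strand.}\tag{6}$$

*Step 2: A causal rule.* Consider real arrays $\omega=(z,u,r,\delta)$. Here $z$ is indexed by all pairs $(j,k)$, $u$ and $r$ by the pairs outside $O$, and $\delta$ by rounds. Suppressing indices, define

$$Q(\omega)=\sum_O\frac{z^2}{\sigma^2}+\sum_{O^c}\Big(\frac{u^2}{\sigma^2}+\frac{n_j^2(z^2-r^2)}{w}\Big)-n_i^2\sum_k\frac{\delta^2}{\theta}.$$

Put $y=(z+r)/2+u$ on $O^c$ and $y=0$ on $O$, and impose

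$$z_j^k=(\mathcal Ty)_j^k+\delta^k\mathbf 1_{j=i}.\tag{7}$$

Let $\mathcal F_\tau$ be the space of arrays supported on the last $\tau$ rounds, and let $\mathcal B_\tau\subset\mathcal F_\tau$ consist of the solutions of (7). Multiply (7) by $n_jq_j^m$ and sum. By (5), the functionals on $\mathcal F_\tau$ that vanish on $\mathcal B_\tau$ are exactly

$$\sum_On_jqz+\sum_{O^c}n_j\Big[\Big(q-\frac a2\Big)z-\frac a2r-au\Big]-n_i\sum_kq_i\delta,$$

where $q$ ranges over strands of length $\tau$.

The form dual to $Q$ divides each squared coefficient by the corresponding coefficient of $Q$. Since $(q-a/2)^2-a^2/4=-P$, its value on this functional is the left side of (6). Thus the $Q$-orthogonal complement of $\mathcal B_\tau$ in $\mathcal F_\tau$ is positive definite. By Sylvester's law, the negative index of $Q$ on $\mathcal B_\tau$ equals the number of $(r,\delta)$-coordinates of $\mathcal F_\tau$.

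Since $\mathcal B_1\subset\dots\subset\mathcal B_K$, we can successively choose maximal negative definite subspaces $\mathcal Z_\tau\subset\mathcal B_\tau$ with $\mathcal Z_1\subset\dots\subset\mathcal Z_K$. As $Q\ge0$ when $(r,\delta)=0$, the projection of $\mathcal Z_\tau$ to the $(r,\delta)$-coordinates of $\mathcal F_\tau$ is injective. By the dimension count, it is bijective.

Let $\Psi$ be its inverse for $\tau=K$. By nesting, $\Psi$ sends inputs supported on the last $\tau$ rounds into $\mathcal F_\tau$. Hence round $k$ of $\Psi(r,\delta)$ depends only on rounds $1,\dots,k$ of $(r,\delta)$.

*Step 3: Coupling.* Run two adjacent instances with noises $\xi$ and $\xi'=\xi-u$, where $u$ is defined round by round. At round $k$, set

$$e=x^k-x'^k,\quad\delta^k=\Delta\frac{e_i}{|e_i|},\quad z_j^k=v_j^k-v_j'^k+\delta^k\mathbf 1_{j=i},\quad r^k=2e-z^k,$$

with $0/0=0$. By (4), $\langle e_j,z_j^k-e_j\rangle\ge0$. Hence $|r_j^k|\le|z_j^k|$ and $|e_j|\le|z_j^k|$.

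On $O$, take $u=-e$. On $O^c$, take $u$ from $\Psi(r,\delta)$, applied to each of the $d$ coordinates. Then $u^k$ depends only on earlier noise. Moreover $\tilde x-\tilde x'=y$, so the observed messages coincide.

The resulting array satisfies (7), which determines $z$ recursively from $(u,r,\delta)$. It therefore equals $\Psi(r,\delta)$, and $Q\le0$ in each coordinate. Summing over coordinates gives

$$\sum_{j,k}\frac{|u_j^k|^2}{\sigma_{j,k}^2}\le n_i^2\Delta^2\sum_m\frac1{\theta_m}\le G^2\Gamma .$$

Lemma 1 and post-processing give $(G^2\Gamma/2)$-zCDP. Let $\Gamma\downarrow2\hat\rho/G^2$. □

From now on $O$ is the last round, so $a^1=q^1$. The next lemma turns probes into learning problems.

**Lemma 2.** *The value of every nonzero complete admissible probe is at most $\rho_\infty$. If $W$ is replaced by $I$ in (5), the value of such a probe is at most $\rho_U$ for every finite $U$.*

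*Proof.* We first allow the objectives to change with the round, and then remove this freedom. We use that KL divergence is lower semicontinuous in total variation and is unchanged by a common translation.

*Step 1: Changing objectives.* Let $H_{j,k}=q_j^m(q_j^m)^T/\langle q_j^m,a_j^m\rangle$, or $0$ if $q_j^m=0$. By admissibility, $0\preceq H_{j,k}\preceq I$ and $H_{j,k}a_j^m=q_j^m$. For $0\le\epsilon<1$, put

$$H^\epsilon=(1-\epsilon)H+\epsilon I,\qquad b_k=(1-\epsilon)\frac\Delta2\frac{q_i^m}{|q_i^m|}.$$

For fixed offsets $o_j^k$, consider the two runs

$$x_j^k=H^\epsilon_{j,k}\big(v_j^k+o_j^k\pm b_k\mathbf 1_{j=i}\big).$$

For $\epsilon>0$, this is the proximal map of $\varphi_{j,k}(x)\mp\langle b_k,x\rangle\mathbf 1_{j=i}$, where

$$\varphi_{j,k}(x)=\tfrac12x^T\big((H_{j,k}^\epsilon)^{-1}-I\big)x-\langle o_j^k,x\rangle$$

is convex. At $\epsilon=0$, equations (3) and (5) give

$$\langle q^1,\tilde x^K\rangle_n=\sum_k\big(\langle a^m,\tilde x^k\rangle_n-\langle q^m,v^k\rangle_n\big)=\text{const}\pm\frac{GS}2+\sum_k\langle a^m,\xi^k\rangle_n .$$

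This statistic is Gaussian with variance $A$, so its KL divergence is the value of the probe. Its variance and its difference of means are continuous in $\epsilon$ and independent of the offsets.

For finite $U$, fix $\epsilon>0$ and choose the first offsets so that the $x_j^1$ are arbitrarily far apart. With probability tending to one, all links are flagged after round 1. The run then follows (3) with $I$ in place of $W$, and the same calculation applies.

*Step 2: Fixed objectives.* We add one coordinate $t$ that serves as a clock. Let $t_k=1-2^{-k}$, and let $h_k$ be the tangent line of $(t-1)^2/2$ at $t_k$. For large $M$, take the common part of $f_j/(2\eta n_j)$ to be

$$\max_k\{M^2h_k(t/M)+\varphi_{j,k}(x)\}.$$

At agent $i$, add the record term

$$\max_k\{\epsilon(\Delta/2)Mh_k(t/M)\mp\langle b_k,x\rangle\}.$$

These functions are convex. The record term is $(\Delta/2)$-Lipschitz, which corresponds to a $V$-Lipschitz $\ell$.

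Consider the auxiliary run that uses only the $k$-th pieces in round $k$. Adding the same vector to all messages of a round changes neither the dual variables nor the flags. Since $t_k=t_{k-1}-h_k'$, every clock coordinate in round $k$ is $Mt_k$ plus a term independent of $M$. The other coordinates follow Step 1.

For $l\ne k$, we have $h_k(t_k)-h_l(t_k)=(t_k-t_l)^2/2>0$. So for each fixed noise realization and all large $M$, the $k$-th pieces are the strict maximizers at the auxiliary iterates $x_j^k$. These iterates then satisfy the true optimality conditions, and the two runs coincide. Let $M\to\infty$, then let the offsets grow if $U$ is finite, and finally let $\epsilon\to0$. □

For a strand, define the usual ADMM energy $E^m=\|q^m\|_W^2+\|\psi^m\|_\Lambda^2$ (cf. [2]). Then $E^1=\|q^1\|^2$, and expanding (5) gives, for $2\le m\le\tau$,

$$E^{m-1}-E^m=\|q^m\|_\Lambda^2+\|q^m-q^{m-1}\|_W^2+2\sum_jn_jP_j^m.\tag{8}$$

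**Theorem 2.** *If $n_j\sigma_{j,k}^2$ is the same for all $j,k$, then $\hat\rho/3\le\rho_\infty\le\hat\rho$ on every network and for every $K$.*

*Proof.* The upper bound is Theorem 1. Under the hypothesis, $A$ is proportional to $B=\sum_m\|a^m\|^2$. Take an admissible probe. Summing (8) over strands and steps shows that the final energies $E^\tau$ of its strands total at most $\|q^1\|^2\le B$.

Extend each strand to length $K$ by computing $a^m$ from (5) and setting $q^m=a^m/2$. The added surpluses are nonnegative, and (8) gives $\sum_{m>\tau}\|a^m\|^2\le2E^\tau$. The extended probe is thus complete and admissible, with cost at most $3A$ and signal at least $S$. Apply Lemma 2. □

## IV. Privacy Analysis without Screening

In this section, we evaluate the accountant. We first show that an admissible probe approaches consensus.

**Lemma 3.** *For an admissible probe, let $B=\sum_m\|a^m\|^2$. Then*

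$$\sum_mm\|q^m\|_\Lambda^2\le\frac{5B}\gamma,\qquad\sum_m\ln(1+m)\|q^m\|_\Lambda^2\le5B .$$

*Proof.* Let $\psi_*^m$ collect $\psi^m$ over the strands of length greater than $m$. Summing (8) over all later steps and using $W+\Lambda=I$, we get

$$\sum_{l\ge m}\|q^l\|_\Lambda^2\le\|q^m\|^2+\|\psi_*^m\|_\Lambda^2.\tag{9}$$

We have $\sum_m\|q^m\|^2\le B$. On the collected strands, $\Lambda\psi^m=Wq^m-a^{m+1}$, so $\sum_m\|\Lambda\psi_*^m\|^2\le4B$. Since $\|\psi\|_\Lambda^2\le\|\Lambda\psi\|^2/\gamma$, summing (9) over $m$ proves the first claim.

Hardy's inequality gives $\sum_m\|\psi_*^m\|^2/m^2\le4\sum_m\|q^m\|^2\le4B$. By Cauchy–Schwarz, $\sum_m\|\psi_*^m\|_\Lambda^2/m\le4B$. Summing (9) with weights $1/m$ proves the second claim. □

**Theorem 3.** *Let $R$ be the largest effective resistance between $i$ and another agent, and let $\nu=\min_{j,k}n_j\sigma_{j,k}^2$. Then*

$$\sqrt{\rho_\infty}\le\sqrt{\rho_{\rm pool}}+G\sqrt{\frac{5R\ln(eK)}{\gamma\nu}}.$$

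*If the variances are nonincreasing from round 2 on, then*

$$\rho_\infty\ge\rho_{\rm pool}-\frac{G^2}{2\Sigma_1}-\frac{G^2}{\Sigma_K}.$$

*In particular, with constant noise or iteration-based decay, $\rho_\infty/\rho_{\rm pool}\to1$ as $K\to\infty$.*

*Proof.* For an admissible probe, let $\bar q^m=\sum_js_{j,k}^2q_j^m/\Sigma_k$. Cauchy–Schwarz gives $\sum_m|\bar q^m|\le(A\sum_k1/\Sigma_k)^{1/2}$. The variational definition of effective resistance gives $|q_i^m-q_j^m|^2\le2R\|q^m\|_\Lambda^2$ for all $j$. By Lemma 3 and $B\le A/\nu$,

$$\sum_m|q_i^m-\bar q^m|\le\Big(2R\sum_m\frac1m\sum_mm\|q^m\|_\Lambda^2\Big)^{1/2}\le\Big(\frac{10RA\ln(eK)}{\gamma\nu}\Big)^{1/2}.$$

Adding these bounds and applying Theorem 1 proves the first inequality.

The second is trivial for $K\le2$. Otherwise, take one strand with $q_j^m=1/\Sigma_{k-1}$ for $k\ge3$ and $q_j^m=0$ for $k\le2$. It is constant across agents, so $a^m=q^{m-1}$ for $m\ge2$. It is nonincreasing in $m$, and hence admissible. With $Z=\sum_{k=2}^{K-1}1/\Sigma_k$, we have $S=Z$ and $A\le Z+1/\Sigma_K$. Thus $S^2/A\ge Z-1/\Sigma_K$, and Lemma 2 applies.

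For both stated schedules on a fixed network, the quantities $G^2/\nu$, $G^2/\Sigma_1$ and $G^2/\Sigma_K$ are $O(\rho_{\rm pool}/K)$. This proves the limit. □

**Remark 1.** *In the homogeneous setting, a given output guarantee thus needs asymptotically $N$ times less variance than composition prescribes. No secure aggregation or correlated noise is used, and the factor $N$ cannot be improved.*

For the rest of this section, the setting is homogeneous with constant variance $\sigma^2$. Let $\rho_0=\Delta^2/(2\sigma^2)$, so that $\rho_{\rm comp}=K\rho_0$. The value of a probe is $\rho_0S^2/A_0$, where $A_0=\sum_{j,m}|a_j^m|^2$.

**Theorem 4.** *On every regular network and for every $K$,*

$$c\Big(\frac KN+\ln(eK)\Big)\le\frac{\rho_\infty}{\rho_0}\le\frac{2K}N+\frac{20\ln(eK)}{\gamma^2}.$$

*Proof.* The upper bound follows from Theorem 3 and $R\le1/(n\gamma)$. The strand $q\equiv1$ has value $\rho_0K/N$.

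For the logarithm, consider probes supported on agent $i$. For $m\ge2$, (5) becomes

$$a_i^m=-\tfrac12\psi_i^{m-2},\qquad a_j^m=\frac{q_i^{m-1}+\psi_i^{m-1}}{2n}\quad(j\in\mathcal V_i),\tag{10}$$

and all other entries vanish. Let $q_i^1=p_1$ be a unit vector in $\mathbb R^2$, and set

$$q_i^{2l}=0,\qquad q_i^{2l+1}=-\tfrac12\Pi_lp_l,\qquad p_{l+1}=p_l+q_i^{2l+1}.$$

Here $\Pi_l$ is an orthogonal projection with $|\Pi_lp_l|^2=4/(3l(l+1))$. Inductively $|p_l|^2=1/l$, so such a projection exists. Since $q_i^{2l+1}=\Pi_la_i^{2l+1}$, every surplus is zero. Moreover, $S\ge c\ln(eK)$ and $A_0\le C\ln(eK)$. Apply Lemma 2. □

The two bounds match on expanders. On a ring, the gain arrives much later than the mixing time $N^2$ would suggest.

**Theorem 5.** *On a ring of $N\ge3$ agents, for $K\ge N^2$,*

$$\frac{\rho_\infty}{\rho_{\rm comp}}\asymp\frac1N+\frac1{\sqrt Y},\qquad Y=\ln N+\frac K{N^2}.$$

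*Proof.* Let $w_m=\gamma m+\ln(1+m)$, where $\gamma=\sin^2(\pi/N)$. Averaging over an arc of $\min(N,\lceil\sqrt{w_m}\rceil)$ agents that contains $i$ gives

$$|q_i^m|^2\le C(N^{-1}+w_m^{-1/2})\big(\|q^m\|^2+w_m\|q^m\|_\Lambda^2\big).$$

By concavity, $w_m\ge(m/K)w_K\ge(m/K)Y$. Cauchy–Schwarz and Lemma 3 now give $S^2\le CK(N^{-1}+Y^{-1/2})A_0$, which proves the upper bound.

For the lower bound, let $L_0=\lceil C_0\sqrt Y\rceil$, with $C_0$ a large constant. If $40L_0>N$, the strand $q\equiv1$ suffices. Otherwise, we build a complete admissible probe with

$$S^2\ge cKL_0,\qquad A_0\le CL_0^2,\tag{11}$$

and Lemma 2 finishes the proof. One strand carries the signal but may have negative surplus near $i$. A second family spreads this deficit over the ring, and a third cancels it.

Number the agents symmetrically around $i=0$, and let $\pi_L$ be the uniform probability vector on $\{|j|\le L\}$. The surplus vanishes at $m=1$. For $m\ge2$, (5) gives

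$$a^m-q^m=-W(q^m-q^{m-1})-\Lambda\psi^m.\tag{12}$$

*Rotating strands.* Let $L\le N/10$ and $1/K\le\Omega\le1/L$. Suppose $\Phi\in\mathbb C^N$ vanishes for $|j|\ge4L$, with $|\Phi_j|\le C$ and $|(\Lambda\Phi)_j|\le C/L^2$. Set

$$\psi^m=\kappa\frac mKe^{\mathbf i\Omega m}\Phi,\qquad\kappa^2=\frac{L^3}K.$$

With $\beta=1-e^{-\mathbf i\Omega}$, we have

$$q^m=\frac\kappa Ke^{\mathbf i\Omega m}(m\beta+e^{-\mathbf i\Omega})\Phi,\qquad q^m-q^{m-1}=\frac\kappa Ke^{\mathbf i\Omega m}(m\beta^2+2\beta e^{-\mathbf i\Omega})\Phi .$$

Substitute into (12), and use $|\beta|\le\Omega$ and $\operatorname{Re}\beta\le\Omega^2/2$. With $\mu_m=m^2/K^3\le1/K$, this gives

$$P_j^m=\mu_mL^3\Big[-\sin\Omega\,\operatorname{Im}\big(\bar\Phi_j(\Lambda\Phi)_j\big)+O(\Omega^2L^{-2})\Big]+O(L/K^2).\tag{13}$$

The surplus vanishes for $|j|\ge4L$, and $A_0\le CL^4(\Omega+L^{-2})^2$. Fix a smooth real $\phi$ that equals 1 on $[-3,3]$ and vanishes outside $(-4,4)$.

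*The signal.* Take $L=L_0$, $\Omega=1/L_0$ and $\Phi_j=\phi(j/L_0)$. Then $|q_0^m|\ge\kappa(m-1)\sin\Omega/K$, so this strand satisfies (11). Put $L_1=4L_0$. By (13),

$$P^m\ge-C_1\mu_m\pi_{L_1}-CL_0/K^2 .$$

*Spreading the deficit.* For each $L=L_1,2L_1,4L_1,\dots$ up to $N/10$, put

$$g=\frac{\pi_{2L}-\pi_L}L,\qquad\chi_j=-2\sum_l|j-l|g_l .$$

As $g$ is even with zero sum, $\chi$ vanishes for $|j|\ge2L$. Also $|\chi_j|\le16$ and $\Lambda\chi=g$. Take $\Phi_j=\phi(j/L)+\mathbf i\chi_j$ and $\sin\Omega=L^{-2}$. Then $\operatorname{Im}(\bar\Phi_j(\Lambda\Phi)_j)=g_j$. Hence $A_0\le C$ and

$$P^m\ge\mu_m(\pi_L-\pi_{2L}-C_2L^{-2}\pi_{4L})-CL/K^2 .$$

Multiply this strand by $\sqrt{C_1(2-L_1/L)}$, and join all these strands to the signal strand. The terms in $\pi_{L_1}$ cancel. At each later scale $L\le N/10$, the coefficient of $C_1\mu_m\pi_L$ is at least $L_1/L-32C_2/L^2$, which is nonnegative for large $C_0$. The two remaining scales have $\pi_L\le C/N$. Finally, $\sum_LL/K^2\le C/(NK)$ because $K\ge N^2$. The joined probe therefore satisfies

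$$P_j^m\ge-\frac C{NK},\qquad A_0\le C(L_0^2+\ln N).\tag{14}$$

*Cancelling the deficit.* Fix a smooth real $\zeta$ supported in $[1/2,2]$ with $\sum_{l\in\mathbb Z}\zeta(t/2^l)^2=1$ for $t>0$. For $T=1,2,4,\dots$ up to $2K$, choose a Fourier eigenvector $F_T$ of $\Lambda$ with entries of modulus $N^{-1/2}$ and eigenvalue $\lambda_T\asymp\max(1/T,1/N^2)$. Take the strands

$$\psi^m=\lambda_T^{-1/2}g_T(m)F_T,\qquad g_T(m)=\sqrt{2-m/K}\;\zeta(m/T).$$

The first and second differences of $g_T$ are $O(1/T)$ and $O(1/T^2)$. By (12), the surplus of strand $T$ satisfies

$$NP_j^m=\tfrac12\big(g_T(m-1)^2-g_T(m)^2\big)+O(T^{-2}),$$

and it vanishes unless $T\asymp m$. Summing over $T$ gives $NP_j^m\ge1/(2K)-C_3/m^2$. The additional strand $q_j^m=\sqrt{2C_3/(Nm)}$ has $NP_j^m\ge C_3/m^2$.

Together, these strands have $P_j^m\ge1/(2NK)$ for $m\ge2$, and

$$A_0\le C\Big(\sum_TT\lambda_T+\ln K\Big)\le CY.$$

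Joining a constant multiple of them to the probe in (14) gives an admissible probe that satisfies (11). □

**Remark 2.** *After $N^2$ rounds on a ring, the worst-case gain over composition is only of order $\sqrt{\ln N}$. A gain of order $N$ takes order $N^4$ rounds, compared with order $N\ln N$ on an expander.*

## V. Privacy Cost of Screening and Periodic Decay

In this section, we return to the two devices of [1]. The setting is homogeneous, with degree $n$.

**Theorem 6.** *With constant noise or iteration-based decay, for every finite $U$,*

$$\liminf_{K\to\infty}\frac{\rho_U}{\rho_{\rm comp}}\ge\frac{2n}{2n+1},\qquad\text{whereas}\qquad\lim_{K\to\infty}\frac{\rho_\infty}{\rho_{\rm comp}}=\frac1N .$$

*Proof.* The second limit is Theorem 3. For the first, we apply Lemma 2 with $I$ in place of $W$ to a probe supported on $i$. For $m\ge2$,

$$a_i^m=q_i^{m-1}-\tfrac12\psi_i^{m-1},\qquad a_j^m=\frac{\psi_i^{m-1}}{2n}\quad(j\in\mathcal V_i).$$

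Let $\cos\Omega=3/4$ and $\psi_i^m=b_me^{\mathbf i\Omega m}$ for $m\ge1$. Take $b_m=1$ for constant noise, and $b_m=(k+6)^2$ for iteration-based decay. In both cases, $\frac34b_{m-1}\le b_m\le b_{m-1}$. For $m\ge3$,

$$a_i^m-q_i^m=e^{\mathbf i\Omega(m-1)}\big[(b_{m-1}-b_m)e^{\mathbf i\Omega}-(b_{m-2}-b_{m-1})e^{-\mathbf i\Omega}\big].$$

Since $q_i^m=e^{\mathbf i\Omega(m-1)}(b_me^{\mathbf i\Omega}-b_{m-1})$ and $\cos2\Omega=1/8$, we obtain

$$P_i^m=(b_{m-1}-b_m)\big(b_m-\tfrac34b_{m-1}\big)+(b_{m-2}-b_{m-1})\big(\tfrac34b_{m-1}-\tfrac18b_m\big)\ge0 .$$

At step 2, the surplus is at least $-Cb_1^2$. The strand $q_i=(4,1,-1,-2,-2,0,\dots)$ has surpluses $(0,1,\frac12,2,2,0,\dots)$, and its $a^m$ vanishes for $m\ge7$. Joining $\sqrt C\,b_1$ times this strand makes the probe admissible. It changes the cost by a factor $1+O(1/K)$.

Since $|e^{\mathbf i\Omega}-1|^2=1/2$,

$$S\ge\frac{1-o(1)}{\sqrt2}\sum_mb_m,\qquad A=(1+o(1))\,n^2\Big(\frac12+\frac1{4n}\Big)\sum_m\sigma_k^2b_m^2 .$$

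For both schedules, $(\sum_mb_m)^2/\sum_m\sigma_k^2b_m^2=(1+o(1))\sum_k\sigma_k^{-2}$. The value is therefore at least $(1-o(1))\frac{2n}{2n+1}\rho_{\rm comp}$. □

**Remark 3.** *For $N\ge3$, the threshold thus multiplies the worst-case output loss by a factor that is asymptotically between $4N/5$ and $N$. Flagged agents still communicate through (2), but their disagreement is no longer damped, so it can carry a record's influence to the last round. If flagged messages are dropped from (2) as well, Lemma 2 holds with $(I,0)$ in place of $(W,\Lambda)$. The strand $q_i^m=b_m$ then gives $\rho_U/\rho_{\rm comp}\to1$.*

**Theorem 7.** *With periodic decay and $K\ge5$,*

$$\rho_\infty\ge\frac{R_P^4(1-R_P)}{K_p}\,\rho_{\rm comp}.$$

*Proof.* Take the strand $q_i=(1,0,-\frac12,-\frac12,0,\dots)$ supported on $i$. By (10), $a_i=(1,0,-\frac12,-\frac12,-\frac14,0,\dots)$, and each neighbor has $a_j=\frac1n(0,1,\frac12,0,-\frac14,0,\dots)$. The strand is admissible, with $S=2$ and $\sum|a_j^m|^2<4$. Lemma 2 gives

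$$\rho_\infty\ge\frac{\Delta^2}{2\sigma_{K-4}^2}\ge R_P^4\frac{\Delta^2}{2\sigma_K^2}.$$

Summing a geometric series gives $\rho_{\rm comp}\le\frac{K_p}{1-R_P}\cdot\frac{\Delta^2}{2\sigma_K^2}$, and the claim follows. □

**Remark 4.** *For the values $K_p=1$ and $R_P=0.925$ selected in [1], hiding the transcript gains less than a factor of 19, however large $N$ and $K$ are. Under iteration-based decay, the gain tends to $N$. Composition does not detect this difference between the two schemes.*

## VI. Conclusion

In this paper, we have analyzed the privacy of the models that PR-ADMM outputs, for general convex objectives. Without screening, and with constant noise or iteration-based decay, each record is asymptotically protected by the noise of the whole network. A finite threshold or periodic decay reduces this gain to a constant in the worst case.

The explicit rates concern an observer of the final models. For an observer of intermediate messages, Theorem 1 gives a computable guarantee, which we have not shown to be tight. The lower bounds use specially constructed steep objectives, in a dimension that may grow, so narrower classes such as logistic regression may leak less.
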